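# Limits of compact formulations and of approximation for capacitated facility location with closest assignments in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Valid inequalities for the *single-source capacitated facility location problem with customer preferences (SSCFLPCP)* perform best in experiments when customers prefer closer facilities. We show that this advantage does not carry over to the worst case, even in the Euclidean plane with unit demands, equal capacities and no ties. Let $n$ be the number of points. First, every polynomial-size linear relaxation that does not depend on the opening costs has worst-case integrality gap $n^{\Omega(1/\log\log n)}$, and a constant gap requires $n^{\Omega(\log n/\log\log n)}$ inequalities. This result is unconditional and allows arbitrary auxiliary variables. Second, unless FPT = W[1], no polynomial-time algorithm has approximation factor $n^{o(1/\log\log n)}$, even if all opening costs are equal. For every fixed $\varepsilon>0$, both results persist if the integer solution may exceed the capacities by a factor of $n^{1-\varepsilon}$.

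Keywords: facility location, customer preferences, extended formulations, integrality gap, hardness of approximation

## 1 Introduction

In capacitated facility location, a planner opens facilities and distributes customers among them. Many services leave the second decision to the customers, who go to the closest open facility. The planner can then relieve an overloaded facility only by opening others that draw its customers away. The new facilities have capacities too, so one opening can force a long sequence of further openings.

Büsing, Leitner and Wrede (2024) exploit this interaction in preprocessing rules and cover-based inequalities for the SSCFLPCP. In their experiments, the integrality gap shrinks markedly for closest assignments and much less for perturbed preferences. They ask for faster separation and for inequalities that use further structure. This raises the question of how much can be achieved in the favourable case. Does the geometry of closest assignments allow a tractable formulation with a small gap?

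There are reasons to expect so. Consider the plane with unit demands. Without capacities, the problem has a polynomial-time approximation scheme (Arora et al., 1998). Without preferences, it has a constant-factor approximation (Bansal et al., 2012). With both, and without ties, feasibility is decided by opening everything and repeatedly closing overloaded facilities, which is the first preprocessing rule of Büsing, Leitner and Wrede (2024).

We show that the answer is nevertheless negative. All results concern Euclidean instances in the plane with $n$ points, unit demands, equal capacities and no ties, in which opening all facilities is feasible. More specifically:

- We prove, without complexity assumptions, that polynomial-size relaxations independent of the opening costs have worst-case gap $n^{\Omega(1/\log\log n)}$. A constant gap requires size $n^{\Omega(\log n/\log\log n)}$.
- Assuming FPT ≠ W[1], we exclude polynomial-time approximation within $n^{o(1/\log\log n)}$, even for equal opening costs. The same holds for the bounds of any polynomial-time cutting-plane procedure.
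- Assuming the Exponential Time Hypothesis (ETH), we exclude constant factors in time $n^{O((\log n)^\delta)}$ for every $\delta<1$.
- We prove all of this even if capacities may be exceeded by a factor of $n^{1-\varepsilon}$. The exponent is optimal, since a factor of $n$ removes the capacities.

Section 2 reviews related work, and Section 3 states the results formally. Section 4 constructs a gap in an auxiliary planar labelling problem, which Section 5 transfers to the plane. Section 6 bounds the size of formulations, and Section 7 treats approximation algorithms.

## 2 Related work

The preference constraints used below are due to Wagner and Falkson (1975). Büsing, Gersing and Wrede (2022) show that feasibility is strongly NP-complete in general and give polynomial algorithms for closest assignments on paths and cycles. The same authors (2024) study the boundary between polynomial and NP-hard cases in more detail. Büsing, Engelhardt and Wrede (2025) develop a branch-and-bound algorithm for strict preferences. To our knowledge, no published result excludes a constant approximation factor, or a compact formulation with constant gap, for the plane without ties.

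Without preferences, Kolliopoulos and Moysoglou (2014) prove gaps for several strengthenings of the standard relaxation, while An et al. (2017) obtain an LP-based constant-factor algorithm. Planarity usually leads to approximation schemes. Examples are uniformly capacitated $k$-median in the plane (Cohen-Addad, 2020) and monotone minimisation problems on planar graphs (Mezei et al., 2023). The constraints of our auxiliary problem are not monotone, but they are closed under taking maxima, a property studied by Jeavons and Cooper (1995).

Our proofs use several known ideas. The encoding of cliques in a grid follows the tiling problems of Marx (2007). Amplifying a gap by substituting an instance into itself is classical; see, e.g., Karger et al. (1997). Error-correcting codes are used to create gaps in parameterised reductions by Karthik et al. (2019). Section 6 combines the factorisation argument of Yannakakis (1991) with the method of Chan et al. (2016), applied to cliques and colourings as in Razborov (1985). Our contribution is to make such a gap survive in the plane, where the only available constraint is a common and heavily relaxed bound on the load.

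## 3 Problem definition, notation, and main results

A *plane instance* consists of a set $I$ of customers and a set $J$ of potential facilities. These are $n=|I|+|J|$ distinct points of $\mathbb Z^2$, and no customer is equally far from two facilities. Every customer has demand one, and every facility has capacity $Q$. Opening $j$ costs $f_j$, and assigning $i$ to $j$ costs their Euclidean distance $c_{ij}$. The instance is *uniform* if all opening costs are equal.

A solution is a nonempty set $F\subseteq J$, with each customer assigned to the closest member of $F$. It is *$\alpha$-feasible* if no facility serves more than $\alpha Q$ customers, and *feasible* if it is $1$-feasible. The standard formulation is

$$
\begin{aligned}
\min\ & \sum_{j} f_jy_j+\sum_{i,j}c_{ij}x_{ij}\\
\text{s.t. }& \sum_j x_{ij}=1 &&\forall i\in I,\\
&\sum_i x_{ij}\le Qy_j&&\forall j\in J,\\
& y_j+\sum_{j':\,c_{ij'}>c_{ij}}x_{ij'}\le1,\quad x_{ij}\le y_j,\quad x_{ij},y_j\in\{0,1\}&&\forall i\in I,\ j\in J.
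\end{aligned}\tag{1}
$$

Fix the points and the capacity. A *relaxation of size $R$* is a polyhedron, defined by $R$ inequalities and any number of equations, whose projection onto $(x,y)$ contains all solutions of (1). It may use auxiliary variables and need not be efficiently constructible. It is chosen before the opening costs. Its *value* is the infimum of the objective over it.

We write $[N]=\{1,\dots,N\}$ and use $\log$ for the binary logarithm. Throughout, $\varepsilon\in(0,1)$ is fixed, and constants may depend on it.

**Theorem 1.** *There is a constant $C$ such that, for all sufficiently large $N$ and all even $k$ with $4\le k\le \log N/(40\log\log N)$, some plane instance with $N\le n\le N^C$ has the following property. For every relaxation of size at most $N^{k/5}$, there are opening costs, taking at most two values, for which the value of the relaxation is less than*
$$9\,N^{-1/(1000\,k\log\log N)}$$
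*times the cost of every $n^{1-\varepsilon}$-feasible solution.*

For relaxations of size $n^\kappa$ with constant $\kappa$, a constant $k\ge5C\kappa$ gives the gap $n^{\Omega(1/\log\log n)}$. For a constant gap $\rho\ge1$, take the largest even $k\le\log N/(1000\log(9\rho)\log\log N)$. This shows that size $n^{\Omega(\log n/\log\log n)}$ is necessary.

A *$(\rho,\alpha)$-approximation* is a deterministic algorithm that, on every feasible instance, returns an $\alpha$-feasible solution of cost at most $\rho$ times the optimum of (1).

**Theorem 2.** *The following statements hold for uniform plane instances.*

*(a) Let $g:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. Unless FPT = W[1], there is no polynomial-time $(n^{1/(g(n)\log\log n)},\,n^{1-\varepsilon})$-approximation.*

*(b) Let $\beta,\delta>0$ with $\beta+\delta<1$. Unless ETH fails, there is no $(2^{(\log n)^\beta},\,n^{1-\varepsilon})$-approximation with running time $n^{O((\log n)^\delta)}$.*

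Part (a) is the precise meaning of the factor $n^{o(1/\log\log n)}$ above. In all instances used for the two theorems, coordinates and opening costs are polynomially bounded in $n$, and $F=J$ is feasible.

## 4 Level networks

We first describe the dependencies between openings without reference to geometry.

**Definition 1 (Level network).** *A level network consists of a simple planar digraph $(V,A)$ with at most three arcs at each node, a root, an integer $L\ge1$, and weights $w_u\in\mathbb N_0$. Each arc is either a copy arc or a trigger with a set $S\subseteq[L]$. A labelling $\lambda:V\to\{0,\dots,L\}$ assigns a level to each node, and $u$ is active if $\lambda_u\ge1$. The labelling is valid if*

- *the root is active,*
- *$\lambda_v\ge\lambda_u$ for each copy arc $(u,v)$, and*
- *$v$ is active for each trigger $(u,v)$ with $\lambda_u\in S$.*

*Its weight $w(\lambda)$ is the total weight of the active nodes. Nodes of positive weight are called paid.*

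Let $G$ be a graph on $[N]$ with $N\ge2$ and clique number $\omega(G)$. Let $k\ge2$, $t\ge1$ and $s\in[k]$, and put
$$m=\lceil8\ln N\rceil,\qquad b=2k(k-1)m,\qquad \gamma=1+\frac{s}{8k^2},\qquad\Gamma=\lceil(\gamma b)^t\rceil,\qquad T=\sum_{i=0}^{t-1}b^i .$$
Then $2k^2\le b$, $Tk^2\le b^t$ and $\Gamma\le(2b)^t$.

**Proposition 1.** *In time polynomial in $N$ and $(2b)^t$, one can construct a level network with $L=N^2$, at most $11N^2(2b)^t$ nodes and weights in $\{0,1,\Gamma\}$. Only the weights depend on $G$, and the set of paid nodes does not. Moreover:*

*(a) For each $a\in[N]^k$, there is a valid labelling $\lambda^a$, independent of $G$, with*
$$w(\lambda^a)=b^t+Tk^2+T(\Gamma-1)\operatorname{viol}(G,a).$$
*Here $\operatorname{viol}(G,a)$ counts the ordered pairs $i\ne j$ for which $a_ia_j$ is not an edge.*

*(b) If $\omega(G)\le k-s$, every valid labelling has weight at least $\Gamma$.*

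*Proof.* We start with a code. By Hoeffding's inequality, at most $e^{-m/8}2^m\le2^m/N$ words of $\{0,1\}^m$ lie within Hamming distance $m/4$ of a given word. A greedy choice therefore finds $N$ words with pairwise distances at least $m/4$, in time polynomial in $N$. Regarding each word as a set of position–bit pairs gives sets $C_1,\dots,C_N\subseteq[m]\times\{0,1\}$ with
$$|C_h|=m,\qquad |C_h\cup C_{h'}|\ge 5m/4\quad(h\ne h').\tag{2}$$

Identify the levels $1,\dots,L$ with the pairs in $[N]^2$. The network $\mathcal N_0$ is a single node of weight one, called a *leaf*. For $\tau=1,\dots,t$, we obtain $\mathcal N_\tau$ from the $k\times k$ grid graph, whose vertices we call *cells*. Each cell becomes a directed cycle of copy arcs. This cycle has a separate node for each trigger attached to the cell below. The cycle of cell $(1,1)$ has one additional node, the root.

For a grid edge $e$ and a level $\ell$, let $\operatorname{pr}_e(\ell)$ be the first entry of $\ell$ if $e$ lies in a row, and the second entry otherwise. We add the following parts.

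1. For each grid edge, a trigger with $S=[L]$ leads from the cell nearer to $(1,1)$ to the other cell.
2. For each grid edge $e$ and each $p\in[m]\times\{0,1\}$, there is an *item* node. It receives a trigger with $S=\{\ell:p\in C_{\operatorname{pr}_e(\ell)}\}$ from each of the two cells of $e$. It sends a trigger with $S=[L]$ to the root of its own copy of $\mathcal N_{\tau-1}$.
3. For each cell and each $\ell\in[L]$, there is a *tag* node, which receives a trigger with $S=\{\ell\}$ from the cell.

The tag of cell $(i,j)$ and level $(h,h')$ is *legal* if $i=j$ and $h=h'$, or if $i\ne j$ and $hh'$ is an edge of $G$. Legal tags have weight one, and the other tags have weight $\Gamma$. Items and cycle nodes have weight zero.

Adding parallel edges, subdividing edges, expanding vertices into cycles and attaching planar graphs by bridges all preserve planarity, provided that each cycle follows the cyclic order of its edges. Thus $\mathcal N_t$ is a level network. Each copy of the grid contributes at most $9b+2k^2L\le10bL$ nodes. There are at most $2(2b)^{t-1}$ such copies and $(2b)^t$ leaves, which gives the size bound.

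For (a), give level $(a_i,a_j)$ to the cycle of cell $(i,j)$. Adjacent cells trigger the same $m$ items, so exactly $b$ items are triggered. Give level one to the triggered items and tags, and label the copies behind these items recursively. The leaves reached in this way get level one, and all remaining nodes get level zero. This activates $b^t$ leaves and $T$ copies of the grid. Each of these copies has $k^2$ active tags, of which $\operatorname{viol}(G,a)$ are not legal.

For (b), we may assume that all active tags are legal. Consider a copy of the grid with an active root. Each cycle has a constant level, and the triggers in part 1 make all these levels positive. Call a grid edge $e$ *bad* if $\operatorname{pr}_e$ differs on its two cells. Delete an index $i\in[k]$ if row $i$ or column $i$ contains a bad edge. Each bad edge deletes only one index.

Let $(a_i,a_i)$ be the level of cell $(i,i)$. For two remaining indices $i\ne j$, cell $(i,j)$ has level $(a_i,a_j)$, so $a_ia_j$ is an edge. The remaining indices thus yield a clique, and there are at least $s$ bad edges. By (2), at least $b+sm/4\ge\gamma b$ items are active. Each of them activates the root of its own copy. By induction, at least $(\gamma b)^t$ leaves are active, and the weight is at least $\Gamma$. ∎

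The code matters because each substitution multiplies the size by only $O(k^2\log N)$. For fixed $k$, we can therefore afford about $\log N/\log\log N$ substitutions.

## 5 From level networks to the plane

**Proposition 2.** *From a level network, one can construct in polynomial time (with $L$ in unary) a plane instance and a positive integer $Z$. The number of points is at least $L$ and is polynomial in $|V|$ and $L$. The points, the capacity and $Z$ depend on the weights only through the set of paid nodes. For some integer $f$, every opening cost equals $f$ or $fw_u$ for a paid node $u$. Moreover:*

*(a) Each valid labelling $\lambda$ yields a feasible solution $F(\lambda)$ of cost $c(\lambda)+2Zw(\lambda)$, where $0\le c(\lambda)\le4Z$. Neither $F(\lambda)$ nor $c(\lambda)$ depends on the values of the positive weights. Opening all facilities is also feasible.*

*(b) For each $n^{1-\varepsilon}$-feasible solution, there is a valid labelling $\lambda$ such that the opening cost of the solution is at least $Zw(\lambda)$.*

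We represent a node by concentric circles of facilities, one for each level. An open facility on the outermost used circle attracts too many customers unless that circle is opened densely all the way round. Hence the node behaves like a disc whose radius encodes its level, and customers between two discs compare the radii.

### 5.1 Construction

Attach a pendant edge to every paid node. The resulting planar graph has maximum degree four. Such a graph can be drawn in polynomial time on a grid of polynomial size, with its edges represented by internally disjoint grid paths (Tamassia and Tollis, 1989). For each paid node, *reserve* the next grid point along its pendant edge, and discard that edge.

Turn each grid point in the interior of an arc $(u,v)$ into a new node of weight zero. The first piece of the arc keeps the type of the arc, and the other pieces are copy arcs. A valid labelling of the new network restricts to a valid labelling of the old one. Conversely, an old labelling extends by giving the new nodes level $\lambda_v$. We may therefore assume that all arcs join neighbouring grid points.

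Let $\nu$ be the number of nodes after this step, and set
$$Q=104\nu^2L,\qquad \alpha=(1200\nu^2LQ)^{\lceil1/\varepsilon\rceil},\qquad B=4\alpha,\qquad K=400\alpha\nu L,\qquad D=100(BQK)^2,$$
$$\eta=\frac1{2L},\qquad\theta=\frac{2\pi}K,\qquad\psi=(\alpha+2)\theta,\qquad\zeta=\frac{\theta}{4BQ},\qquad\tau=\frac{\zeta^2}5 .$$
These values satisfy $\tau<\theta<\psi\le\eta/10$ and $D\zeta^2\ge200$. The radii are $r_0=1$ and $r_\ell=3/2+\ell\eta\le2$ for $\ell\in[L]$. Scale the grid to spacing $D$, and let $z_u$ be the position of node $u$. Until Section 5.4, we allow real coordinates and coinciding customers. A *block* consists of $Q$ customers at one point.

**Customers.** There are three kinds.

- Each node $u$ has $K$ *ring blocks* at distance $4$ from $z_u$, in the directions $0,\theta,\dots,(K-1)\theta$. These include the four grid directions.
- Each arc $(u,v)$ has $B$ *arc blocks*. In coordinates with $z_u=(0,0)$ and $z_v=(D,0)$, they lie at
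$$\Big(\frac{D+\sigma}2,\ \frac D2\tan\vartheta_i\Big),\qquad\vartheta_i=\Big(1+\frac iB\Big)\frac\theta4,\qquad i\in[B].$$
Here $\sigma=\eta/2$ for a copy arc and $\sigma=1/2$ for a trigger.
- Each paid node $u$ has $BQ$ *single customers* at distance $D/2$ from $z_u$. Their angles, measured from the direction of the reserved point, are $\theta/4+i\zeta$ for $i\in[BQ]$. We divide them into $B$ *groups* of $Q$ consecutive customers.

**Facilities.** For each node $u$ and each $\ell\in\{0,\dots,L\}$, the *circle* $(u,\ell)$ consists of facilities at distance $r_\ell$ from $z_u$. It has one facility in the direction of

- each ring block of $u$,
- each block of an arc entering $u$,
- each block of a trigger leaving $u$ whose set $S$ does not contain $\ell$.

If $u$ is paid, circle $(u,0)$ also has a facility at the mean angle of each group. We omit the circle of level zero at the root. Finally, each single customer of $u$ has a *private facility* in the same direction from $z_u$, at distance $D-4$. The private facilities do not count as one of the circles of $u$.

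Counting gives $L\le n\le3\nu KQ=1200\nu^2LQ\cdot\alpha\le\alpha^{1+\varepsilon}$. Hence $n^{1-\varepsilon}\le\alpha$.

Seen from either end of an arc, its $i$-th block makes an angle within $1/D$ of $\vartheta_i$ with the arc. So the blocks of one arc lie in a *window* of angles between $\theta/5$ and $3\theta/5$ from a grid direction. The same holds for the single customers of a node. Different windows at a node belong to different grid directions. In particular, the directions of any two facilities on one circle differ by at least $\zeta$, and so do those of any two private facilities of one node.

### 5.2 Distances

Fix a set of open facilities. An assignment is *almost closest* if every customer's distance to their assigned facility exceeds the distance to the closest open facility by less than $\tau$. In Sections 5.2 and 5.3, we consider an arbitrary almost closest assignment. Note that all customers are at distance at least $4$ from every $z_u$.

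Suppose that a customer and a facility have distances $d$ and $r$ from $z_u$ and enclose the angle $\varphi\in[0,\pi]$ there. Their squared distance is
$$(d-r)^2+2dr(1-\cos\varphi).\tag{3}$$

**Lemma 1.** *Let $X$ be a circle of $u$ or the set of private facilities of $u$.*

*(a) A customer is not assigned to a facility of $X$ if another open facility of $X$ encloses an angle with the customer that is smaller by at least $\zeta$.*

*(b) Consider customers whose directions from $z_u$ lie in an angular interval that contains the directions of at most $h$ members of $X$. Together, they use at most $h+2$ members of $X$.*

*Proof.* By (3), the two squared distances in (a) differ by at least $2dr(1-\cos\zeta)\ge2dr\zeta^2/3$. The two distances sum to at most $2(d+r)$. Since $d\ge4$ and $r\ge1$, they differ by at least $4\zeta^2/15>\tau$. This proves (a).

Consequently, no other open member of $X$ lies on the shorter angular interval between a customer and the member of $X$ serving them. In (b), a used facility thus lies in the given interval or is the first open one beyond one of its two ends. ∎

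We call $u$ *dense at level $\ell$* if $(u,\ell)$ is its outermost circle with an open facility and every direction is within angle $\psi$ of an open facility on this circle.

Let $u$ be dense at level $\ell$, and consider a customer at distance $d$ from $z_u$. By (3), some open facility of $(u,\ell)$ is within distance $d-r_\ell+2\psi^2$ of the customer. The distance to the closest open facility on the circles of $u$ therefore lies in
$$[\,d-r_\ell,\ d-r_\ell+\eta/10\,].\tag{4}$$
Facilities on lower circles have distance at least $d-r_\ell+\eta$. Hence *the lower circles of a dense node serve no customer.*

**Lemma 2.** *Suppose that every node $u$ is dense at some level $\lambda_u$.*

*(a) The ring blocks of $u$ are assigned to circle $(u,\lambda_u)$.*

*(b) The blocks of an arc $(u,v)$ are assigned to $(u,\lambda_u)$ if it is a copy arc with $\lambda_u>\lambda_v$, or a trigger with $\lambda_u>\lambda_v=0$. Otherwise they are assigned to $(v,\lambda_v)$.*

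*(c) A single customer of $u$ is assigned to their own private facility if it is open, and to $(u,\lambda_u)$ otherwise.*

*Proof.* Each facility lies within $D/100$ of its node or, if it is private, of the reserved point. This gives (a). Each arc block and each single customer lies within $D/100$ of the midpoint of a grid segment. Facilities at the two ends of this segment are closer to it than $0.6D$, while all others are farther than $D$. So only the two ends matter.

Let $p$ be a block of the arc $(u,v)$. We have
$$|p-z_u|^2-|p-z_v|^2=D\sigma,\qquad D\le|p-z_u|+|p-z_v|\le D(1+\theta).$$
Thus $|p-z_u|-|p-z_v|\in[\sigma-\theta,\sigma]$. By (4), the distance from $p$ to the open facilities of $u$, minus its distance to those of $v$, is within $\eta/5$ of
$$\sigma-(r_{\lambda_u}-r_{\lambda_v}).$$
In the two cases named in (b), this number is at most $-\eta/2$. In all other cases it is at least $\eta/2$; for a trigger, this uses $r_L-r_1=1/2-\eta$. Since $\eta/2-\eta/5>\tau$, statement (b) follows.

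A single customer has distance $D/2-4$ from their own private facility. By (4), their distance to the open facilities of $(u,\lambda_u)$ is between $D/2-2$ and $D/2-1/2$. By (3), their squared distance to any other private facility of $u$ is at least
$$(D/2-4)^2+D(D-4)\zeta^2/3\ge(D/2)^2.$$
This proves (c). ∎

### 5.3 Solutions and labellings

For a valid labelling $\lambda$, let $F(\lambda)$ consist of all circles $(u,\lambda_u)$ and all private facilities of active paid nodes.

**Lemma 3.** *If $F(\lambda)$ is open, or if all facilities are open, then no facility serves more than $Q$ customers.*

*Proof.* In $F(\lambda)$, every node $u$ is dense at level $\lambda_u$, so Lemma 2 applies. Suppose that the blocks of an arc $(u,v)$ go to $u$. Since $\lambda$ is valid, the arc is then a trigger with $\lambda_u\notin S$. Hence every block goes to a circle that has a facility exactly in its direction, and by Lemma 1(a) it goes to that facility.

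At an active paid node, the single customers use their private facilities. At an inactive one, Lemma 1(a) sends each group to the facility at its mean angle. So every facility serves at most one block, one group or one single customer.

Finally, the labelling $\lambda\equiv L$ is valid. Opening all facilities adds only lower circles to its solution, and these serve no customer. ∎

**Lemma 4.** *Suppose that no facility serves more than $\alpha Q$ customers. Then every node $u$ is dense at some level $\lambda_u$, the labelling $\lambda$ is valid, and each active paid node has at least $BQ/2$ open private facilities.*

*Proof.* First, suppose that some circle of $u$ has an open facility, and let $(u,\ell)$ be the outermost such circle. If $u$ is not dense, some open facility $j$ on this circle is followed by an angular gap of more than $2\psi$. Consider the first $\alpha+1$ ring blocks of $u$ in this gap. Each encloses an angle of at most $(\alpha+1)\theta$ with $j$.

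Every other open facility of the circle encloses an angle that is larger by at least $\zeta$, because it lies behind $j$ or across the rest of the gap. Lemma 1(a) excludes these facilities. Facility $j$ is within distance $4-r_\ell+\eta/10$ of these blocks, which also excludes the lower circles and all remaining facilities. So $j$ serves $\alpha+1$ blocks, a contradiction. Thus $u$ is dense.

Second, suppose that no circle of $u$ has an open facility. Seen from any other node $v$, the ring blocks of $u$ span an angle of at most $2\arcsin(4/D)<\zeta$. By the first step, at most one circle of $v$ serves customers. By Lemma 1(b), the ring blocks of $u$ use at most three facilities on that circle and at most three private facilities of $v$. They use at most two private facilities of $u$, since their directions lie outside the window of these facilities. Altogether, at most $6\nu$ facilities serve $KQ>6\nu\alpha Q$ customers, a contradiction.

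Hence all nodes are dense, and Lemma 2 applies. The root is active because it has no circle of level zero. Suppose that $\lambda$ violates an arc $(u,v)$. Then all its blocks go to $(u,\lambda_u)$, and this circle has no facility in their window. By Lemma 1(b), at most two facilities serve $BQ=4\alpha Q$ customers, a contradiction. So $\lambda$ is valid.

Finally, let $u$ be active and paid. Circle $(u,\lambda_u)$ has no facility in the window of the single customers. It therefore serves at most $2\alpha Q=BQ/2$ of them. By Lemma 2(c), the private facilities of the others are open. ∎

### 5.4 Integer coordinates and costs

*Proof of Proposition 2.* We move every point by less than $\tau/4$ to the lattice of spacing $1/(100n^2D)$. For each point, we can compute an $n^2\times n^2$ array of such lattice points in polynomial time. Place the facilities first, at distinct positions. Then place the customers one at a time, avoiding occupied positions and all bisectors of two facilities. The excluded positions lie on fewer than $n^2$ lines, and each line meets the array in at most $n^2$ points. A position is therefore always available.

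Each distance changes by less than $\tau/2$. Thus the closest assignment after the move is almost closest for the original positions, and Lemmas 3 and 4 apply to it. Scaling the lattice to $\mathbb Z^2$ gives a plane instance with polynomially bounded coordinates.

Let $f$ be $n$ times a polynomial integer upper bound on the diameter. Every solution then has assignment cost at most $f$. The private facilities of $u$ cost $fw_u$ each, and all other facilities cost $f$. Put $Z=fBQ/2$.

The private facilities in $F(\lambda)$ cost $2Zw(\lambda)$. The circles in $F(\lambda)$ contain at most $\nu(K+4B)\le BQ$ facilities. The remaining cost is therefore $c(\lambda)\le fBQ+f\le4Z$, and (a) follows from Lemma 3. Since $n^{1-\varepsilon}\le\alpha$, statement (b) follows from Lemma 4. ∎

## 6 Size of linear formulations

In this section, $N$ and $k$ are as in Theorem 1, and $q=k/2$. A colouring $\chi\in[q]^N$ defines the graph $G_\chi$ whose edges join vertices of different colours. Clearly, $\omega(G_\chi)\le k/2$. Let $\mathcal A$ be the set of $k$-tuples of distinct elements of $[N]$. For $a\in\mathcal A$, write $\chi(a)=(\chi(a_1),\dots,\chi(a_k))$. Then $\operatorname{viol}(G_\chi,a)$ counts the ordered pairs of distinct positions at which $\chi(a)$ has equal entries.

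The next lemma follows the method of Chan et al. (2016). We give a full proof because we need its quantitative form.

**Lemma 5.** *Let $M(\chi,a)=c\cdot\operatorname{viol}(G_\chi,a)-c_a$ for numbers $c$ and $c_a\ge1$, and suppose that $M\le H:=N^{1/10}$. If*
$$M(\chi,a)=\sum_{h=1}^Rp_h(\chi)\,s_h(a)\qquad\text{for all }\chi\in[q]^N,\ a\in\mathcal A$$
*with nonnegative functions $p_h$ and $s_h$, then $R>N^{k/4}$.*

*Proof.* Suppose that $R\le N^{k/4}$. Expectations and densities refer to uniform distributions unless stated otherwise.

We first construct a test function on $[q]^k$. For $U\subseteq[k]$ with $|U|\le q$, let $\Phi_U$ be the density of the uniform distribution conditioned on the entries in $U$ being distinct. Averaging $\Phi_U$ over a coordinate $i\in U$ gives $\Phi_{U\setminus\{i\}}$. Define
$$\Phi=\sum_{S\subseteq[k],\,|S|\le q}\ \sum_{U\subseteq S}(-1)^{|S\setminus U|}\Phi_U .$$
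The inner sum depends only on the coordinates in $S$ and averages to zero over each of them. By inclusion–exclusion, averaging $\Phi$ over all coordinates outside a set $U$ with $|U|\le q$ therefore gives $\Phi_U$. We also have $|\Phi|\le3^kq^q\le(3k)^k\le P:=N^{1/40}$.

Taking $U=\emptyset$ and $|U|=2$ shows that, for every $a\in\mathcal A$,
$$\mathbb E_\chi\big[\Phi(\chi(a))\,M(\chi,a)\big]=-c_a\le-1.\tag{5}$$
In contrast, $\Phi$ has nonnegative inner product with every nonnegative function of at most $q$ coordinates. We now find a tuple $a$ on which every $p_h$ almost behaves like such a function.

Discard the terms with $p_h\equiv0$, and rescale so that $\mathbb E\,p_h=1$. Then $\sum_hs_h(a)=\mathbb E_\chi M(\chi,a)\le H$. Let $\mathcal G$ be the set of colourings with $p_h(\chi)\le RN$ for all $h$. By Markov's inequality, its complement has probability at most $1/N$. Put $m_h=\mathbb E[p_h\mathbf 1_{\mathcal G}]\le1$ and $\xi=N^{-1/5}$.

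For each $h$ with $m_h\ge1/N$, let $\mu_h$ be the distribution with density $p_h\mathbf 1_{\mathcal G}/m_h$. This density is at most $RN^2$. For $X\subseteq[N]$, let $\Delta_h(X)$ be the relative entropy, with natural logarithms, of the marginal of $\mu_h$ on $X$ with respect to the uniform distribution. Then
$$0\le\Delta_h(X)\le\ln(RN^2)\le k\ln N.$$
Start with $X_h=\emptyset$. As long as adding at most $k$ elements increases $\Delta_h(X_h)$ by more than $\xi^2/2$, add them. For large $N$, the process ends with
$$|X_h|\le2k^2\xi^{-2}\ln N\le\sqrt N/4.$$

A random $a\in\mathcal A$ has more than $q$ entries in $X_h$ with probability at most
$$2^k(|X_h|/N)^{q+1}<N^{-k/4}.$$
Hence some $a$ has at most $q$ entries in every $X_h$. Fix this tuple.

Let $Y$ be the set of entries of $a$ outside $X_h$. By the choice of $X_h$, we have $\Delta_h(X_h\cup Y)-\Delta_h(X_h)\le\xi^2/2$. This difference is the relative entropy of the marginal on $X_h\cup Y$ with respect to the product of the marginal on $X_h$ and the uniform distribution on $[q]^Y$. By Pinsker's inequality, these two distributions have $\ell_1$-distance at most $\xi$. Under the product distribution, the density of $\chi(a)$ depends on at most $q$ coordinates, so $\Phi(\chi(a))$ has nonnegative expectation. It follows that
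$$\mathbb E_\chi\big[\Phi(\chi(a))\,p_h(\chi)\mathbf 1_{\mathcal G}(\chi)\big]\ge-P\xi.$$
This bound also holds if $m_h<1/N$, because $1/N\le\xi$.

Multiply by $s_h(a)$, sum over $h$, and add the contribution of the complement of $\mathcal G$. This gives
$$\mathbb E_\chi\big[\Phi(\chi(a))\,M(\chi,a)\big]\ge-HP\xi-HP/N\ge-2N^{-3/40}.$$
For large $N$, this contradicts (5). ∎

*Proof of Theorem 1.* Apply Proposition 1 with $s=k/2$ and $t=\lfloor\log N/(60\log\log N)\rfloor$. For large $N$, we have $2b\le(\log N)^3$. Using $1+x\ge2^x$ on $[0,1]$, we obtain
$$\Gamma\le(2b)^t\le N^{1/20},\qquad\gamma^t\ge2^{t/(16k)}\ge N^{1/(1000k\log\log N)}.\tag{6}$$
Proposition 2 gives an instance with $N\le n\le N^C$. The different graphs $G_\chi$ change only its opening costs, which lie in $\{f,f\Gamma\}$. By part (b) of the two propositions, every $n^{1-\varepsilon}$-feasible solution costs at least $Z\gamma^tb^t$ for every $\chi$. By (6), it suffices to find a colouring for which the relaxation has value less than $9Zb^t$.

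Suppose that there is none. Let $\operatorname{cost}_\chi(a)$ be the cost of $F(\lambda^a)$ under the opening costs of $G_\chi$, and put
$$M(\chi,a)=\frac{\operatorname{cost}_\chi(a)-9Zb^t}{Zb^t}.$$
By part (a) of the two propositions,
$$\operatorname{cost}_\chi(a)=\big[c(\lambda^a)+2Z(b^t+Tk^2)\big]+2ZT(\Gamma-1)\operatorname{viol}(G_\chi,a).\tag{7}$$
The bracket is independent of $\chi$ and at most $8Zb^t$. Hence $M$ has the form required in Lemma 5, and $M\le2\Gamma\le N^{1/10}$.

For each $a$, fix a point of the relaxation that projects to the feasible solution $F(\lambda^a)$. By linear programming duality, the objective for $\chi$ minus $9Zb^t$ equals, on the relaxation, a nonnegative constant plus a nonnegative combination of the slacks of its inequalities. The coefficients depend only on $\chi$, and the slacks at the fixed points depend only on $a$. This gives a nonnegative factorisation of $M$ with at most $N^{k/5}+1\le N^{k/4}$ terms, contradicting Lemma 5. ∎

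## 7 Complexity of approximation

For algorithms, the points may depend on $G$. This allows us to make all opening costs equal.

**Lemma 6.** *Given $G,k,s,t$ as in Section 4, one can construct a uniform plane instance and an integer $Z$ such that $n\ge N$, and both $n$ and the running time are at most $(N(2b)^t)^{C'}$ for a constant $C'$. If $\omega(G)\ge k$, the optimum is at most $8Zb^t$. If $\omega(G)\le k-s$, every $n^{1-\varepsilon}$-feasible solution has opening cost at least $Z\gamma^tb^t$.*

*Proof.* In the network of Proposition 1, replace each tag of weight $\Gamma$ by a directed path of $\Gamma$ nodes of weight one, joined by copy arcs. The trigger enters the first node. Activating this node activates the whole path, so the minimum weight of a valid labelling is unchanged. All weights are now zero or one, and Proposition 2 gives a uniform instance. A $k$-clique gives a labelling of weight at most $2b^t$, and hence a solution of cost at most $4Z+4Zb^t\le8Zb^t$. The second claim follows from part (b) of the two propositions. ∎

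Thus a $(\rho,n^{1-\varepsilon})$-approximation with $\rho<\gamma^t/8$ distinguishes the two cases. We only need to compare the opening cost of its output with $Z\gamma^tb^t$.

*Proof of Theorem 2.* (a) Deciding whether $\omega(G)\ge k$ is W[1]-complete with parameter $k$ (Downey and Fellows, 1995). Take $s=1$ and $t=\lfloor\log N/\log\log N\rfloor$. If $N$ is large in terms of $k$, then $2b\le(\log N)^2$, and so $N\le n\le N^{3C'}$. The assumed approximation factor $\rho$ and the gap satisfy
$$\log\rho\le\frac{3C'\log N}{g(N)\log\log N},\qquad\log(\gamma^t)\ge\frac t{8k^2}.$$
Hence $\rho<\gamma^t/8$ once $N$ exceeds a computable function of $k$. Such inputs are decided in polynomial time, and smaller inputs are decided by enumeration. This implies FPT = W[1].

(b) Under ETH, 3-Sat with $M_0$ clauses cannot be decided in time $2^{o(M_0)}$ (Impagliazzo et al., 2001). We also use the PCP theorem of Dinur (2007). It provides a constant $c_0>0$ and a polynomial-time transformation into a 3-Sat formula with $M\le M_0(\log M_0)^{O(1)}$ clauses. Satisfiable formulas remain satisfiable. For an unsatisfiable input, every assignment violates at least $c_0M$ clauses of the new formula. By duplicating all clauses equally often, we may assume $M\ge M_0$.

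Since $\beta+\delta<1$, there is a constant $\kappa$ with
$$\frac1{2-\beta}<\kappa<\frac1{1+\delta}.$$
Split the clauses into $k=\lceil M^{1-\kappa}\rceil$ parts of at most $2M/k$ clauses each. The graph $G$ has one vertex for each part and each assignment of its variables that satisfies the part. Two vertices are adjacent if they belong to different parts and agree on their common variables. Then $\log N=O(M^\kappa)$.

A satisfying assignment gives a $k$-clique. Conversely, a clique of size $k-h$ gives an assignment that violates at most $2hM/k$ clauses. In the unsatisfiable case, we therefore have $\omega(G)\le k-s$ with $s=\lceil c_0k/2\rceil$.

Apply Lemma 6 with $t=\lceil M^\kappa\rceil$. This gives
$$\log n=O(M^\kappa\log M),\qquad\log(\gamma^t)=\Omega(t/k)=\Omega(M^{2\kappa-1}).$$
Since $2\kappa-1>\kappa\beta$, we have $2^{(\log n)^\beta}<\gamma^t/8$ for large $M$. Since $\kappa(1+\delta)<1$, the reduction and the assumed algorithm together run in time $2^{o(M_0)}$. This contradicts ETH. ∎

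The same argument applies to procedures that compute only a bound.

**Corollary 1.** *Let $g$ be as in Theorem 2(a). Unless FPT = W[1], no polynomial-time procedure computes, for all feasible uniform plane instances, a lower bound within a factor of $n^{1/(g(n)\log\log n)}$ of the optimum.*

*Proof.* On the instances from the proof of Theorem 2(a), such a bound would be at most $8Zb^t$ if $\omega(G)\ge k$, and larger than $8Zb^t$ otherwise. ∎

This covers every combination of preprocessing and cutting planes that runs in polynomial time, including cuts that depend on the opening costs.

## 8 Conclusion

Euclidean closest assignments in the plane do not guarantee strong tractable formulations for the SSCFLPCP. Compact relaxations that are independent of the opening costs have an almost polynomial worst-case gap. Unless FPT = W[1], no polynomial-time method approximates the optimum within $n^{o(1/\log\log n)}$. These statements hold with unit demands, equal capacities and strict preferences, and they survive an almost linear capacity violation.

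The results concern constructed worst cases and do not conflict with the gains observed on benchmarks. They also do not bound the gap of an exponentially large family of inequalities that is separated in superpolynomial time.

Two questions remain open. First, our lower bounds for constant factors are quasi-polynomial, so plane instances without ties might still admit a quasi-polynomial approximation scheme that respects both capacities and closest assignments exactly. Second, we do not know whether the factor $n^{O(1/\log\log n)}$ can be attained in polynomial time.

## References

H.-C. An, M. Singh, and O. Svensson. LP-based algorithms for capacitated facility location. *SIAM Journal on Computing*, 46(1), 2017.

S. Arora, P. Raghavan, and S. Rao. Approximation schemes for Euclidean $k$-medians and related problems. *Proceedings of STOC*, 1998.

M. Bansal, N. Garg, and N. Gupta. A 5-approximation for capacitated facility location. *Proceedings of ESA*, 2012.

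C. Büsing, F. Engelhardt, and S. Wrede. A combinatorial branch-and-bound algorithm for the capacitated facility location problem under strict customer preferences. *Optimization Online*, 2025.

C. Büsing, T. Gersing, and S. Wrede. Analysing the complexity of facility location problems with capacities, revenues, and closest assignments. *Proceedings of INOC*, 2022.

C. Büsing, T. Gersing, and S. Wrede. Insights into the computational complexity of the single-source capacitated facility location problem with customer preferences. *Optimization Online*, 2024.

C. Büsing, M. Leitner, and S. Wrede. Cover-based inequalities for the single-source capacitated facility location problem with customer preferences. *Optimization Online*, 2024.

S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.

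V. Cohen-Addad. Approximation schemes for capacitated clustering in doubling metrics. *Proceedings of SODA*, 2020. arXiv:1812.07721.

I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141, 1995.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

P. G. Jeavons and M. C. Cooper. Tractable constraints on ordered domains. *Artificial Intelligence*, 79(2), 1995.

D. Karger, R. Motwani, and G. D. S. Ramkumar. On approximating the longest path in a graph. *Algorithmica*, 18, 1997.

Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. *Journal of the ACM*, 66(5), 2019.

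S. G. Kolliopoulos and Y. Moysoglou. Sherali–Adams gaps, flow-cover inequalities and generalized configurations for capacity-constrained facility location. *Proceedings of APPROX/RANDOM*, 2014.

D. Marx. On the optimality of planar and geometric approximation schemes. *Proceedings of FOCS*, 2007.

B. F. Mezei, M. Wrochna, and S. Živný. PTAS for sparse general-valued CSPs. *ACM Transactions on Algorithms*, 19(2), 2023. arXiv:2012.12607.

A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Mathematics Doklady*, 31, 1985.

R. Tamassia and I. G. Tollis. Planar grid embedding in linear time. *IEEE Transactions on Circuits and Systems*, 36(9), 1989.

J. L. Wagner and L. M. Falkson. The optimal nodal location of public facilities with price-sensitive demand. *Geographical Analysis*, 7(1), 1975.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3), 1991.
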